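# A Bottleneck Law, up to Logarithmic Factors, for the Mean Delay of Connected and Automated Vehicles in a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected and automated vehicles (CAVs) can traverse a corridor by reserving the earliest available time at each conflict zone separately. In this paper, we bound the travel time lost by ignoring the interaction of the zones. We consider a one-way corridor with Poisson arrivals, fixed turning ratios, a common safety headway, and no spillback. Every zone is below capacity, and the main road carries at least a fixed fraction of capacity. Let $x_z=1/(1-\nu_z)$, where $\nu_z$ is the utilization of zone $z$. Let $x=\max_z x_z$, and let $\bar x$ be the average over all CAVs of the largest $x_z$ on a CAV's route. We prove that zone-by-zone coordination has mean delay $O(\bar x\log^{3/2}(2x))$ for any number of zones, and that the exponent $3/2$ is sharp. Conversely, any scheme with mean delay $W$ satisfies $\bar x=O(1+W\log(2x))$, even if it knows all future arrivals and routes. Thus, zone-by-zone coordination has mean delay $O((1+W)\log^{5/2}(2x))$. Without crossing traffic, it is exactly optimal among schemes that do not know the routes in advance. In that case, for a fixed number of zones, it is also asymptotically optimal near capacity among all schemes without overtaking.

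## 1 Introduction

Vehicles that communicate can agree in advance on when each of them will occupy a merging area, a roundabout, or an intersection. Dresner and Stone (2008) organized this agreement through reservations. Malikopoulos et al. (2018) combined a first-in-first-out schedule with energy-optimal trajectories. Miculescu and Karaman (2020) obtained delay guarantees for one intersection with random arrivals. Mahbub et al. (2020) treated a corridor by scheduling each conflict zone separately. They left open the effect of the interaction between zones, and suggested that accounting for it could bring significant benefits at high traffic volume. Chalaki and Malikopoulos (2022) subsequently scheduled adjacent intersections jointly and evaluated the benefit in simulation.

Related models have been studied in packet routing. Comparison with product-form networks bounds the mean delay under Markovian routing by a *sum* of terms of order $1/(1-\nu_z)$ along the route; see Stamoulis and Tsitsiklis (1994), Harchol-Balter and Wolfe (1995), and Mitzenmacher (1996). Bounds independent of the network size are known for arrays with uniformly random destinations at a fixed load; see Kahale and Leighton (1995). To our knowledge, no earlier result compares local scheduling with the best joint schedule uniformly over the length and the flows of a corridor.

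In this paper, we show that, under the assumptions of Section 2, the sum can be replaced by the *maximum* along the route, at the cost of a logarithmic factor. We also show that no joint schedule can do much better. The upper bound is

$$W^*\le C\kappa^{-2}\,\bar x\log^{3/2}(2x),$$

where $W^*$ is the mean delay of zone-by-zone coordination and $\kappa$ is a lower bound on the main-road flow. The lower bound is $\bar x\le C(1+W\log(2x))$ for every scheme. Neither constant depends on the number of zones or on the flows. For corridors without crossing traffic, we obtain two stronger optimality statements.

Several tools come from earlier work. The representation of queues in series by monotone paths is classical (Glynn and Whitt, 1991). The largest surplus of random points below a monotone path goes back to the matching results of Shor (1986) and Leighton and Shor (1989). The closest analysis to ours concerns linear-probing hash tables. Bender et al. (2021) reduced their insertion cost to this surplus, and Braverman and Kuszmaul (2024) deduced an amortized cost of order $x\log^{3/2}x$ for a periodically rebuilt table of load $1-1/x$. Our exponent $3/2$ has the same origin. A corridor, however, has unequal loads and crossing streams, and nothing resets its traffic. Our contribution is to handle these features and to bound every competing scheme from below on the same corridor.

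We introduce the model in Section 2 and analyze zone-by-zone coordination in Section 3. We compare it with joint coordination in Section 4, and discuss limitations in Section 5.

## 2 Problem Formulation

We consider a one-way main road with conflict zones $1,\dots,M$, each preceded by a control zone. The safety headway is our unit of time. At zone $z$, we set the clock back by the free-flow travel time from zone 1. An undelayed CAV therefore enters all zones of its route at the same clock time.

### 2.1 Traffic model, constraints, and assumptions

CAV $i$ has a route $\{o_i,\dots,d_i\}$ and an arrival time $s_i\ge0$, the earliest time at which it can enter zone $o_i$. Its entry times $t_i^z$ must satisfy

$$s_i\le t_i^{o_i}\le\dots\le t_i^{d_i},\qquad |t_i^z-t_j^z|\ge1\quad(i\ne j).\tag{1}$$

Its delay is $t_i^{d_i}-s_i$. We make the following assumptions.

**Assumption 1.** Any two CAVs using the same conflict zone must observe the headway. Free-flow travel times are the same for all CAVs.

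**Assumption 2.** Each control zone can absorb any waiting time, so (1) is the only constraint on the schedule.

**Assumption 3.** The corridor starts empty. At zone $z$, *main-road* CAVs join at rate $a_z$, and *crossing* CAVs arrive at rate $\gamma_z$, according to independent Poisson processes. A crossing CAV uses zone $z$ only. Each main-road CAV using zone $z$ continues to zone $z+1$ independently with probability $p_z$, where $p_M=0$.

The main-road flow through zone $z$ is $m_z=p_{z-1}m_{z-1}+a_z$, with $m_1=a_1$. The utilization is $\nu_z=m_z+\gamma_z$, and the total arrival rate is $\Lambda=\sum_z(a_z+\gamma_z)$.

**Assumption 4.** There is $\kappa>0$ such that $\kappa\le m_z\le\nu_z<1$ for all $z$.

The first assumption excludes movements that can share a zone. The second is the point-queue idealization. A wait $w$ can be realized by passing the fraction $r$ of the control zone $w(3r^2-2r^3)$ time units late. This preserves any time headway that holds at both ends, and it is a gentle maneuver if the control zone is long compared with $w$. The assumption does, however, exclude spillback. The third assumption covers merges, exits, crossings, and their combinations. The fourth requires the main road to be in use along its whole length.

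**Definition 1.** Let $\varepsilon_z=1-\nu_z$, $x_z=1/\varepsilon_z$, and $x=\max_zx_z$. The *bottleneck index* of a route is the largest $x_z$ on it. We denote by $\bar x$ the average bottleneck index, with routes weighted by their arrival rates.

### 2.2 Upper-level scheduling problem

A *scheme* is any measurable rule that assigns entry times satisfying (1). It may use all future arrivals and routes, and it may reorder the CAVs. Let $Q(t)$ be the number of CAVs with $s_i\le t<t_i^{d_i}$. The *mean delay* of the scheme is

$$W=\limsup_{T\to\infty}\frac1{\Lambda T}\int_0^T\mathbb E\,Q(t)\,dt.$$

**Definition 2.** CAV $i$ is *released* to zone $z$ at time $s_i$ if $z=o_i$, and at time $t_i^{z-1}$ otherwise. Under *zone-by-zone coordination*, each zone takes the CAVs in order of release and gives each the earliest feasible entry time. We denote the resulting mean delay by $W^*$.

Under Assumptions 1 and 2, with equal free-flow times on the approaches to a zone, the upper-level recursion of Mahbub et al. (2020) reduces to this rule.

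Let $A_z(t)$ count the CAVs routed through $z$ with $s_i\le t$. It is a Poisson process of rate $\nu_z$, and the arrivals on distinct routes are independent Poisson processes. For a counting process $F$, we write $F(u,v]=F(v)-F(u)$ and $\tilde F=F-\mathbb EF$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Delay of Zone-by-Zone Coordination

**Theorem 1.** *Under Assumptions 1–4, $W^*\le C\kappa^{-2}\,\bar x\log^{3/2}(2x)$.*

We first bound the excess of demand over capacity along monotone paths through zones and time. We then convert this bound into a bound on the queues.

### 3.1 Fluctuations along monotone paths

We use the following known result.

**Lemma 1.** *Let $\Pi$ be a Poisson process of intensity $\mu\ge2$ on the unit square. Let $U$ range over the regions below nondecreasing paths from $(0,0)$ to $(1,1)$, and let $Z=\sup_U|\tilde\Pi(U)|$. Then*

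$$c\sqrt\mu\log^{3/4}\mu\le\mathbb E\sup_U\tilde\Pi(U)\le\mathbb EZ\le C\sqrt\mu\log^{3/4}\mu,\tag{2}$$

$$\mathbb P(Z>\mathbb EZ+r)\le e^{-cr^2/\mu},\qquad 0\le r\le\mu.\tag{3}$$

Braverman and Kuszmaul (2024, Section 3) prove that $\mathbb E\sup_U(\Pi(U)-\Pi'(U))$ has order $\sqrt\mu\log^{3/4}\mu$ for an independent copy $\Pi'$. Taking complements and rotating the square shows that $\sup_U\tilde\Pi(U)$ and $\sup_U(-\tilde\Pi(U))$ have the same mean. Hence (2) follows from Jensen's inequality and the triangle inequality. Inequality (3) holds for any functional that changes by at most one when a point is added (Wu, 2000).

**Lemma 2.** *Let $N\ge3$ and $0<\varepsilon\le1$. Let $P_1,\dots,P_n$ be independent Poisson processes of total rate $\tau\le\varepsilon N$. Define*

$$\Gamma=\sup\Big\{\Big|\sum_j\tilde P_j(u_j,v]\Big|-\varepsilon(v-u_1)\Big\},$$

*where $u_1\le\dots\le u_n\le v$ lie in a fixed window of length at most $N^2$. For every integer $q\ge1$,*

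$$\mathbb P\big(\Gamma>Cq(1+\tau/\varepsilon)\log^{3/2}N\big)\le N^{-6q}.$$

**PROOF.** Rescale time so that $\varepsilon=1$, which does not lengthen the window. By appending one more process, we may assume that the total rate is $\sigma=\max(1,\tau/\varepsilon)\le N$. Cover the window by at most $N^3$ cells of length $\ell=Bq\sigma\log^{3/2}N$, where $B$ is a large absolute constant.

In each cell, stack the processes in strips with heights proportional to their rates. Lemma 1 applies with $\mu=\sigma\ell$. Since $\log\mu\le\log(Bq)+4\log N$, inequality (2) gives $\mathbb EZ\le\ell/4$ for large $B$. Inequality (3) then gives $\mathbb P(Z>\ell/2)\le e^{-c\ell/\sigma}\le N^{-9q}$.

Thus, with probability at least $1-N^{-6q}$, every cell has $Z\le\ell/2$. The interval $(u_1,v]$ meets at most $(v-u_1)/\ell+2$ cells. Each contributes at most $Z$ to the absolute value of the sum, except the cell containing $v$, which contributes at most $2Z$. Hence $\Gamma\le2\ell$. ∎

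**Definition 3.** A *path* consists of consecutive zones $j,\dots,z$ and times $0\le u_{j-1}\le\dots\le u_z$. It occupies zone $k$ during $(u_{k-1},u_k]$ and *ends at* $(z,u_z)$. Its *surplus* and its *score* are, respectively,

$$\sum_{k=j}^z\big(A_k(u_{k-1},u_k]-(u_k-u_{k-1})\big),\qquad\sum_{k=j}^z\Big(\tilde A_k(u_{k-1},u_k]-\frac{\varepsilon_k}2(u_k-u_{k-1})\Big).$$

Since $\varepsilon_k\ge1/x$, we have

$$\text{surplus}\le\text{score}-\frac{u_z-u_{j-1}}{2x}.\tag{4}$$

### 3.2 One section of the corridor

We divide the corridor into *sections*, starting upstream. A section is closed as soon as its zones satisfy

$$\sum(1-p_z)\ge1\qquad\text{or}\qquad\sum(a_z+\gamma_z)\ge x.\tag{5}$$

The last section closes because $p_M=0$. In every section, the two sums are at most $2$ and $x+1$, respectively.

For each route meeting section $b$, multiply its rate by the largest $x_z$ on its part in $b$. Let $\Phi_b$ be the sum of these products. The routes involved have total rate at most $x+2$, so $\Phi_b\le3x^2$.

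**Lemma 3.** *There are at most $2\Lambda/\kappa$ sections, and $\sum_b\Phi_b\le6\Lambda\bar x$.*

**PROOF.** Flow conservation gives $\sum_z(1-p_z)m_z=\sum_za_z$. Hence $\sum_z(1-p_z)\le\Lambda/\kappa$, and the first claim follows from (5). For the second claim, we separate three kinds of contributions.

*Case 1: the route starts in $b$.* These contributions total at most $\Lambda\bar x$.

*Case 2: the route comes from upstream, and section $b-1$ satisfies the second condition in (5).* Such routes have total rate at most one. They contribute at most $x$, which is at most the arrival rate into section $b-1$. The total is at most $\Lambda\le\Lambda\bar x$.

*Case 3: the route comes from upstream, and section $b-1$ satisfies the first condition.* Fix an origin and a threshold $y$. Let $b_1<b_2<\cdots$ be the sections of this kind, downstream of the origin, that contain a zone with $x_z\ge y$. Let $z_j$ be the first such zone in $b_j$. To travel from $z_j$ to $z_{j+2}$, a CAV must continue through all of section $b_{j+2}-1$, which has probability at most $1/e$. Therefore

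$$\sum_j\mathbb P(\text{reach }z_j)\le4\,\mathbb P(\text{reach }z_1)\le4\,\mathbb P(\text{bottleneck index}\ge y).$$

Integrating over $y$ and summing over the origins with their rates gives at most $4\Lambda\bar x$. ∎

From now on, $N=\lceil B_0x^3\rceil$ for a sufficiently large absolute constant $B_0$. The next lemma charges each route only for its own bottleneck.

**Lemma 4.** *For each section $b$, there is a positive integer $\Delta_b\le C(1+\Phi_b)\log^{3/2}N$, with $\Delta_b<N$, that has the following property. If $G$ is the supremum of the scores of paths within section $b$ and a fixed window of length at most $N^2$, then*

$$\mathbb P(G>q\Delta_b)\le N^{-5q},\qquad q=1,2,\dots$$

**PROOF.** Restrict all routes to the section. Number its zones from 1, and add a fictitious zone 0 with $A_0=0$.

*Step 1: nested runs.* A *run of level $k$* is a maximal interval of zones with $\varepsilon_z>2^{-k}$ that contains a zone with $\varepsilon_z>2^{1-k}$. Let $k^*$ be the least integer such that $\varepsilon_z>2^{1-k^*}$ throughout the section. We use the levels $2\le k\le k^*$. The whole section is the run of level $k^*$, and each run of level $k-1$ lies in a run of level $k$.

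Let $\omega$ be a run of level $k=k(\omega)$, and let $l_\omega$ be the zone just before it. The *anchors* of $\omega$ are $l_\omega$ and those zones of $\omega$ that lie in no run of level $k-1$. Every anchor other than zone 0 has $\varepsilon_z\le2^{2-k}$.

For $z\in\omega$, let $\pi_\omega(z)$ be the last anchor at or before $z$. If $z$ lies in a run $\omega'$ of level $k-1$, then $\pi_\omega(z)=l_{\omega'}$. Otherwise, $\pi_\omega(z)=z$. A telescoping sum and a geometric sum give

$$\tilde A_z=\sum_{\omega\ni z}\big(\tilde A_{\pi_\omega(z)}-\tilde A_{l_\omega}\big),\qquad\frac{\varepsilon_z}2\ge\sum_{\omega\ni z}2^{-k(\omega)-2}.\tag{6}$$

*Step 2: the contribution of one run.* Consider a route that uses an anchor of $\omega$, and let $f$ and $g$ be the first and last anchors it uses. Call the route *entering* if $f>l_\omega$, and *leaving* if $g$ is not the last anchor of $\omega$. For any anchor $\pi$, its coefficient in $A_\pi-A_{l_\omega}$ is

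$$\mathbf 1\{l_\omega<f\le\pi\}-\mathbf 1\{g<\pi\}.$$

Let $\tau_\omega$ be the rate of entering routes plus the rate of leaving routes. Grouping the entering routes by $f$ gives independent Poisson processes. So does grouping the leaving routes by $g$.

A path spends a single time interval $(u,v]$ in $\omega$, during which $\pi_\omega$ is nondecreasing. Each group is therefore counted on a terminal subinterval of $(u,v]$, and these subintervals are nested. By (6),

$$G\le\sum_\omega(\Gamma_\omega^{\rm in}+\Gamma_\omega^{\rm out}),\tag{7}$$

where each term is a variable of Lemma 2 with $\varepsilon=2^{-k(\omega)-3}$ and total rate at most $\tau_\omega$.

*Step 3: counting.* If a route is entering for $\omega$, its first zone lies in $\omega$. If it is leaving, the zone after its last zone lies in $\omega$. Hence each route is counted at most twice at each level. It is counted at level $k$ only if its bottleneck index in the section is at least $2^{k-2}$. Summing over $k$ gives

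$$\sum_\omega2^{k(\omega)}\tau_\omega\le16\Phi_b.\tag{8}$$

Next, consider a run of level $k$ that is followed by a zone $z'$ of the section. Then $\varepsilon_{z'}\le2^{-k}$, while some $z$ in the run has $\varepsilon_z>2^{1-k}$. The routes that use $z'$ but not $z$ have rate at least $\nu_{z'}-\nu_z>2^{-k}$ and bottleneck index at least $2^k$. They start in $(z,z']$, so distinct runs of one level give disjoint sets of routes. Summing over the levels, there are at most $2\Phi_b$ such runs.

At most $k^*$ other runs end at the last zone. Since $\Phi_b\ge\nu_zx_z=x_z-1$ for every zone of the section, we have $k^*\le C(1+\Phi_b)$. The total number of runs is thus at most $C(1+\Phi_b)$.

We now apply Lemma 2 to each term of (7). Because $\Phi_b\le3x^2$, its rate condition holds, and there are at most $N$ terms, when $B_0$ is large. By (8), the thresholds add up to at most $Cq(1+\Phi_b)\log^{3/2}N$. A union bound gives the claim. The constant $C$ does not depend on $B_0$, so $\Delta_b<N$ for large $B_0$. ∎

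### 3.3 The whole corridor

We charge a path $\Delta_b+1$ when it moves from section $b$ to section $b+1$. Let $\Xi_z(t)\ge0$ be the supremum of surplus minus charges over all paths ending at $(z,t)$.

**Lemma 5.** *If $z$ lies in section $b$, then $\mathbb E\,\Xi_z(t)\le\Delta_b+1$ for all $t$.*

**PROOF.** Let $H=2xN\le N^2$, and divide time into the windows $(t-(i+1)H,\,t-iH]$, $i\ge0$. Cut a path at all window and section boundaries. Label a piece $(i,k)$ if it lies in window $i$ and section $b-k$. Allowing empty pieces, the labels form a monotone lattice path from some $(I,K)$ to $(0,0)$.

For each piece, lying in section $b'$ say, let its *excess* be the least integer $r\ge0$ such that its score is at most $(r+1)\Delta_{b'}$. Let $q$ be the sum of the excesses.

Each piece except the last is followed by a change of section or of window. A change of section costs $\Delta_{b'}+1$. By (4), we may charge $H/(2x)=N\ge\Delta_{b'}+1$ for each change of window. Therefore

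$$\text{surplus}-\text{charges}\le\Delta_b+Nq-(I+K).$$

Let $\mathcal E_q$ be the event that some path has total excess $q$ and $I+K<Nq$. We have shown that

$$\Xi_z(t)\le\Delta_b+\sum_{q\ge1}Nq\,\mathbf 1_{\mathcal E_q}.$$

On $\mathcal E_q$, list the labels of the pieces, each repeated according to its excess. The list is given by two monotone sequences of length $q$ in $\{0,\dots,Nq-1\}$. There are at most $\binom{Nq+q}{q}^2\le(e(N+1))^{2q}$ lists.

Fix a list. It requires pieces in prescribed windows and sections, in successive disjoint time intervals, with scores above prescribed thresholds. Run time forward, and stop at the infimum of the times by which a piece meeting the first requirement has been completed. Then search for the second piece using only later arrivals, and so on. If the list occurs, every search succeeds.

By the strong Markov property and Lemma 4, a search for excess $r\ge1$ succeeds with conditional probability at most $N^{-5r}$. The list thus has probability at most $N^{-5q}$. Finally, for large $N$,

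$$\sum_{q\ge1}Nq\big(e^2(N+1)^2N^{-5}\big)^q\le1.\qquad∎$$

**PROOF of Theorem 1.** Let $J_z(t)$ count the main-road CAVs that have joined at zone $z$ by time $t$. Let $I_z(t)$ and $O_z(t)$ count the main-road CAVs that have been released to and have entered that zone, respectively.

Take independent Bernoulli($p_z$) variables $\xi_{z,k}$, $k\in\mathbb Z$. Let the $k$th main-road CAV entering zone $z$ continue if $\xi_{z,k}=1$. This realizes Assumption 3, because zone-by-zone coordination does not use future turning decisions. Define $S_z$ on $\mathbb Z$ by $S_z(0)=0$ and $S_z(k)-S_z(k-1)=\xi_{z,k}$. Then

$$I_z(t)=S_{z-1}(O_{z-1}(t))+J_z(t),\tag{9}$$

where all terms with zone index 0 vanish.

Let $h_z=\Delta_b+1$ if $z$ is the first zone of section $b+1$, and $h_z=0$ otherwise. Define the reference counts

$$R_z(t)=S_{z-1}(R_{z-1}(t))+J_z(t)-h_z.$$

The integer $R_z(0)$ is independent of $(\xi_{z,k})_k$. Hence the jumps of $R_z$ are retained at the next zone independently with probability $p_z$. Together with the crossing arrivals, the jumps of the reference counts therefore have the joint law of the processes $A_z$. In the rest of this proof, $A_z$ and $\Xi_z$ refer to this copy.

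Let $Q_z$ be the number of CAVs released to zone $z$ that have not entered it. Write $Q_z=Q_z^m+Q_z^c$, where $Q_z^m=I_z-O_z$. While the queue is nonempty, one CAV enters per unit of time. Thus $Q_z(t)$ is at most the supremum, over $0\le u\le t$, of the number of releases in $(u,t]$ minus $t-u$.

Since $R_z-O_z=R_z-I_z+Q_z^m$, it follows that

$$R_z(t)-O_z(t)\le\sup_{0\le u\le t}\big\{A_z(u,t]-(t-u)+R_z(u)-I_z(u)\big\}.$$

The function $S_{z-1}$ is nondecreasing and 1-Lipschitz, so $R_z-I_z\le(R_{z-1}-O_{z-1})^+-h_z$. Iterating upstream gives $R_z(t)-O_z(t)\le\Xi_z(t)$.

Fix $t$, and let $\beta_z=\mathbb E[R_z(t)-O_z(t)]$. Both $R_z(t)$ and $O_z(t)$ are independent of $S_z$, so

$$\beta_z=p_{z-1}\beta_{z-1}-h_z+\mathbb EQ_z^m(t).$$

We sum over $z$, and use $p_M=0$, Lemma 5, and the bound $\sum(1-p_z)\le2$ in each section:

$$\sum_z\mathbb EQ_z^m(t)=\sum_zh_z+\sum_z(1-p_z)\beta_z\le3\sum_b(\Delta_b+1).$$

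By Lemmas 3 and 4, the right-hand side is at most $C\kappa^{-1}\Lambda\bar x\log^{3/2}(2x)$.

It remains to count the crossing CAVs. One that arrives at time $t$ waits at most $Q_z(t-)+1$. The compensation formula for Poisson arrivals gives

$$\int_0^T\mathbb EQ_z^c\,dt\le\gamma_z\int_0^T(\mathbb EQ_z+1)\,dt.$$

Since $1-\gamma_z\ge\kappa$, we obtain $\int_0^T\mathbb EQ_z\,dt\le\kappa^{-1}\int_0^T(\mathbb EQ_z^m+\gamma_z)\,dt$. Summing over $z$ and dividing by $\Lambda T$ completes the proof. ∎

### 3.4 Sharpness of the exponent

**Theorem 2.** *For every sufficiently large $x$, there is a corridor satisfying Assumptions 1–4, with $\kappa=1/2$, no crossing traffic, and $\bar x=x$, for which $W^*\ge cx\log^{3/2}x$.*

**PROOF.** Let $\nu=1-1/x$, $M=\lceil x^3\rceil$, and $p=1-1/M$. Set $p_z=p$ for $z<M$, $a_1=\nu$, and $a_z=\nu/M$ for $z>1$. Every zone has utilization $\nu$, and $\Lambda\le2$. The weights $w_j=p^{M-j}$ lie in $[1/e,1]$ and satisfy $\sum_{i\le j}w_ia_i=\nu w_j$.

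Let $F_j(u)$ be the conditional expectation of $\int_{u-1}^uO_j(s)\,ds$ given all arrival times. By (1), $F_j$ is 1-Lipschitz. By (9), $F_j\le pF_{j-1}+J_j$. Hence, for $0\le t-\ell\le u_1\le\dots\le u_{M+1}=t$,

$$F_M(t)\le\sum_jw_j\big(J_j(u_j)+u_{j+1}-u_j\big)\le\sum_jw_jJ_j(t)-\sum_jw_j\tilde J_j(u_j,t]+\frac\ell x.$$

The first sum on the right has mean $\nu t$. Also, $\mathbb EQ(t)\ge\nu t-\mathbb EO_M(t)\ge\nu t-\mathbb EF_M(t)-1$. Thus

$$\mathbb EQ(t)\ge\mathbb E\sup_u\sum_jw_j\tilde J_j(u_j,t]-\frac\ell x-1.$$

The numbers $1/w_j$ decrease with $j$. By summation by parts, the unweighted sum is a nonnegative combination of the weighted partial sums, with total coefficient $1/w_1\le e$. Each partial sum is attained by setting the remaining $u_j$ equal to $t$. The weighted supremum is therefore at least $1/e$ times the unweighted one.

In the unweighted sum, fix $u_1=t-\ell$, so that the first term has mean zero. Stack the other processes in $M-1$ equal strips, and apply (2) with $\mu=\nu\ell(M-1)/M$. Enlarging a monotone region to a staircase on these strips adds area at most $1/(M-1)$. It thus lowers the centered count by at most one if $\ell\le M$. We obtain

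$$\mathbb EQ(t)\ge c\sqrt\ell\log^{3/4}\ell-\ell/x-2,\qquad t\ge\ell.$$

Taking $\ell=\theta x^2\log^{3/2}x$ with a small absolute constant $\theta$ proves the claim. ∎

## 4 Comparison with Joint Coordination

### 4.1 Arbitrary schemes

**Theorem 3.** *Under Assumptions 1–4, the mean delay $W$ of any scheme satisfies $\bar x\le C(1+W\log(2x))$.*

**PROOF.** Let $V(y)$ be the total rate of the routes with bottleneck index at least $y$. We show that, for an absolute constant $y_0$,

$$\Lambda W\ge c\,yV(y),\qquad y\ge y_0.\tag{10}$$

The theorem then follows from $\Lambda\bar x=\int_0^xV(y)\,dy$. The argument is one of weak duality: we construct tolls that a CAV can avoid only by being delayed.

Let $\mathcal Z=\{z:x_z\ge y\}$, which we may assume is nonempty. For $z\in\mathcal Z$, the number $Q(t)$ is at least the number waiting in an M/D/1 queue with input $A_z$. Hence

$$\Lambda W\ge\nu_z^2x_z/2\ge y/8.\tag{11}$$

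This proves (10) when $V(y)\le4$, so we assume $V(y)>4$.

*Step 1: groups.* For $z\in\mathcal Z$, let $r_z$ be the rate of the routes whose first zone in $\mathcal Z$ is $z$. These rates sum to $V(y)$. Fix a large absolute constant $B$. Call a zone of $\mathcal Z$ other than the first *heavy* if $r_z\ge B/y$, and *light* otherwise.

Each heavy zone forms a group by itself. We collect the light zones, in order, into groups of total rate between $B/y$ and $2B/y$. This leaves a remainder of rate less than $B/y\le1$. Either the heavy groups or the light groups have total rate at least $V(y)/4$, and we keep only that family.

To each group, we add the zone of $\mathcal Z$ that precedes its first zone, without changing the rate assigned to the group. The resulting groups are ordered, and consecutive groups share at most an endpoint. Hence any interval of zones contains or misses every group, with at most two exceptions.

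*Step 2: the gain from one group.* Consider a group $\mathcal G$ of rate $r$. For $\ell\ge4$ and integers $n\ge0$, let

$$\psi_n(s)=(\ell-|s-n\ell|)^+,\qquad\hat\psi_n(s)=\int_s^{s+1}\psi_n(v)\,dv.$$

Both functions have integral $\ell^2$ and are at most $\ell$. Moreover, $\hat\psi_n\ge\ell/4$ on an interval of length $\ell$. We claim that $\ell$ can be chosen so that

$$\mathbb E\max_{z\in\mathcal G}\int\hat\psi_n\,d\tilde A_z-\frac{\ell^2}y\ge c\,\ell ry,\qquad n\ge2.\tag{12}$$

By Jensen's inequality, we may retain only the routes counted in $r$, since the others give independent terms of mean zero. No retained route uses the added zone, so the maximum is then nonnegative.

*Heavy group.* Let $Y$ be the integral at the heavy zone. If $r\ell\ge1$, then $\mathbb EY^2\ge r\ell^3/16$ and $\mathbb EY^4\le4r^2\ell^6$. Hölder's inequality gives $\mathbb EY^+=\frac12\mathbb E|Y|\ge2\theta\ell\sqrt{r\ell}$ for an absolute constant $\theta>0$. Choose $\ell=\theta^2ry^2$, and require $B\ge1/\theta$. Then $r\ell\ge1$, and the left side of (12) is at least $\theta^2\ell ry$.

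*Light group.* Choose $\ell=1/(8r)$. With probability at least $1/9$, a retained CAV arrives where $\hat\psi_n\ge\ell/4$. The integral at its first zone in $\mathcal Z$ is then at least $\ell/4-r\ell^2=\ell/8$. For $B\ge18$, the left side of (12) is at least

$$\frac\ell{72}-\frac\ell{8B}\ge\frac\ell{144}\ge\frac{\ell ry}{288B}.$$

In both cases, $\ell\ge4$ if $y_0$ is large enough.

*Step 3: tolls.* Fix a large $T$. For each group and each $n\ge0$, assign the function $(1-n\ell/T)^+\psi_n$ to a zone of the group that maximizes $\int\hat\psi_n\,d\tilde A_z$. Let $f_z\ge0$ be the sum of the functions assigned to $z$. The toll for entering $z$ at time $s$ is $\hat f_z(s)=\int_s^{s+1}f_z(v)\,dv$. All tolls vanish after a deterministic time $T'=T+O(1)$. Here and below, $O(1)$ may depend on the corridor but not on $T$.

On $[0,\infty)$, the sum of all the functions of one group is $\ell/T$-Lipschitz, and any partial sum is 1-Lipschitz. By Step 1, the total toll of any interval of zones is therefore 3-Lipschitz when $T$ is large.

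Set $t_i^{o_i-1}=s_i$. Telescoping gives

$$\sum_{z=o_i}^{d_i}\big(\hat f_z(s_i)-\hat f_z(t_i^z)\big)=\sum_{k=o_i}^{d_i}\sum_{z=k}^{d_i}\big(\hat f_z(t_i^{k-1})-\hat f_z(t_i^k)\big).$$

The right-hand side is at most three times the delay that CAV $i$ accrues before $T'$. By (1), the intervals $[t_i^z,t_i^z+1)$ at one zone are disjoint, so $\sum_i\hat f_z(t_i^z)\le\int f_z$. Summing over the CAVs yields, for every realization,

$$3\int_0^{T'}Q\,dt\ge\sum_z\Big(\int\hat f_z\,dA_z-\int f_z\Big).$$

We take expectations. Each tolled zone has $\varepsilon_z\le1/y$, and $\sum_n(1-n\ell/T)^+=T/(2\ell)+O(1)$. By (12), a group of rate $r$ contributes at least $cryT-O(1)$. Summing over the groups and letting $T\to\infty$ proves (10). ∎

Combining Theorems 1 and 3 bounds the benefit of joint coordination.

**Corollary 1.** *Under Assumptions 1–4, every scheme satisfies*

$$W^*\le C\kappa^{-2}(1+W)\log^{5/2}(2x).$$

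### 4.2 Corridors without crossing traffic

We call a scheme *route-blind* if each turning decision can be drawn at the moment the CAV enters the zone, independently of all arrival times and of everything that has happened in physical time. Such a scheme may observe the entire corridor and know all future arrival times.

**Theorem 4.** *Suppose that Assumptions 1–4 hold and $\gamma_z=0$ for all $z$.*

*(a) Every route-blind scheme has $W\ge W^*$.*

*(b) Suppose that $x\ge2$. Every scheme in which CAVs with the same origin do not overtake one another has*

$$W\ge\Big(1-C_M\sqrt{\log(2x)/x}\Big)W^*,$$

*even if it knows all routes in advance. The constant $C_M$ depends only on $M$.*

**PROOF.** Primes refer to the competing scheme.

*Part (a).* We use the standard coupling that attaches turning decisions to the order of service, as in the packet-routing comparisons cited in Section 1. Both schemes then satisfy (9) with the same $J_z$ and $S_z$.

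The $k$th entry at a zone occurs no earlier than the $k$th release, and at least one unit after the previous entry. Zone-by-zone coordination attains this bound. Induction on $z$ gives $O'_z\le O_z$. Finally,

$$Q=\sum_zJ_z-\sum_z\big(O_z-S_z(O_z)\big),$$

and $k-S_z(k)$ is nondecreasing. Hence $Q'\ge Q$.

*Part (b).* Now give both schemes the same CAVs and routes. In this part, all counts refer to events strictly before the stated time. Let $X_z=A_z-O_z$ be the backlog of zone $z$. Let $Y_z$ count the CAVs in this backlog that continue beyond $z$. Then $I_z=A_z-Y_{z-1}$ and $Q=\sum_z(X_z-Y_z)$.

Fix $\eta\in(0,1]$. Consider the $k$ most recent arrivals before $u$ from origin $o$ that are routed through $z$, and let $n_k$ of them continue beyond $z$. Define

$$D_{o,z}(u)=\max_{k\ge0}\big(|n_k-p_zk|-\eta k\big),\qquad D_z=\sum_oD_{o,z}.$$

Given the arrival times of these CAVs, Hoeffding's exponential supermartingale gives $\mathbb P(D_{o,z}(u)>r)\le2e^{-8\eta r}$. Hence $\mathbb Ee^{\eta D_{o,z}(u)}\le2$.

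Without overtaking, the backlog from each origin consists of its most recent arrivals. Therefore $|Y_z-p_zX_z|\le\eta X_z+D_z$ under both schemes. Considering $X'_z\le X_z$ and $X'_z>X_z$ separately, and using $Y'_z\ge0$, we obtain

$$Y_z-Y'_z\le(X_z-X'_z)^++2\eta X_z+2D_z.\tag{13}$$

The same bound holds for $(X_z-Y_z)-(X'_z-Y'_z)$.

Fix $z$ and $t$, and set $u_z=t$. Working upstream, let $u_{j-1}$ be the start of the busy period of zone $j$ at time $u_j$ under zone-by-zone coordination. If the queue is empty, let $u_{j-1}=u_j$. The queue is empty at $u_{j-1}$, and no scheme can admit more CAVs during $[u_{j-1},u_j)$. Consequently,

$$(X_j-X'_j)(u_j)\le(Y_{j-1}-Y'_{j-1})(u_{j-1}),\tag{14}$$

$$X_j(u_j)\le X_{j-1}(u_{j-1})+A_j[u_{j-1},u_j)-(u_j-u_{j-1}).\tag{15}$$

By (13) and (14), the contribution of zone $z$ to $Q(t)-Q'(t)$ is at most

$$\sum_{j\le z}\big(2\eta X_j(u_j)+2D_j(u_j)\big).\tag{16}$$

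Let $L=t-u_0$ and $\Omega(s)=2\sum_j\sup_{r\le s}|\tilde A_j[t-r,t)|$. Iterating (15) gives $X_j(u_j)\le\Omega(L)$ and $0\le X_z(t)\le\Omega(L)-L/x$. Thus $\Omega(L)\le\sup_{s\le t}(2\Omega(s)-s/x)$. The exponential martingale inequality for Poisson processes bounds the mean of this supremum by $C_Mx$. Hence $\mathbb EX_j(u_j)\le C_Mx$ and $\mathbb EL\le C_Mx^2$.

Going backward from $t$, let $r_0,r_1,\dots$ be the values of $D_{o,j}$ between successive arrivals of its class. Each satisfies $\mathbb Ee^{\eta r_i}\le2$. We have $D_{o,j}(u_j)=r_n$ for a random $n\le L+\Omega(L)$, and

$$e^{\eta r_n}\le(n+1)^2\sum_{i\ge0}\frac{e^{\eta r_i}}{(i+1)^2}.$$

Taking logarithms and applying Jensen's inequality gives $\mathbb ED_j(u_j)\le C_M\log(2x)/\eta$.

We choose $\eta=\sqrt{\log(2x)/x}$ in (16) and sum over $z$. This gives $\Lambda W\ge\Lambda W^*-C_M\sqrt{x\log(2x)}$. By the M/D/1 bound (11), $\Lambda W^*\ge x/8$, which completes the proof. ∎

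## 5 Concluding Remarks and Discussion

We examined how the interaction of conflict zones affects delay in a corridor. Under Assumptions 1–4, the mean delay of zone-by-zone coordination is governed by the worst zone on each route, up to logarithmic factors and an additive constant. The same holds for the best joint schedule. This is a statement about the average over all CAVs: an individual CAV that passes many busy intersections may wait at each of them.

The exponent in Theorem 1 is sharp, but we do not know the best exponent in Corollary 1. We have not optimized the constants, so the results do not exclude useful gains at practical volumes. They also concern travel time rather than energy. They do show that any gain exceeding the bound of Corollary 1 must come from features outside the model, such as spillback, compatible movements, unequal headways, or turning ratios that depend on the origin. Determining which of these features permits such a gain is a natural next step.
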